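# Sequential Attacks with Heterogeneous Resources in General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weakest-link General Lotto game, a defender keeps a contest only by matching the attacker in each of $T$ resource types. Paarporn, Aghajan and Marden showed that the defender's payoff is the classic Lotto curve $L(\alpha)$, where $\alpha$ is the sum of the $T$ budget ratios. We determine how much of this guarantee remains when the attacker sends its types one at a time, each at most once per contest, and learns only whether each attempt succeeded. Budgets are positive and hold in expectation, and the attacker knows the defender's mixed strategy but not its realization. We prove an explicit lower bound $L_T(\alpha)$ on the defender's security value and identify exactly the budgets that attain it. These include all budgets with equal ratios. The original formula survives if and only if $\alpha\le1$ or $T=1$. The bound has a phase transition at $\alpha=e$: it stays bounded away from zero as $T$ grows if $\alpha<e$, and decays exponentially if $\alpha\ge e$. The security value is also the limiting value, over many equal contests, of the game in which budgets are hard and the attacker does not know the defender's strategy.

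## I. Introduction

A system exposed to several kinds of attack is secure only if every kind is repelled. Paarporn, Aghajan and Marden [1] model this with a General Lotto game that has a separate budget for each resource type. Their solution depends on a single number $\alpha$, the sum over types of the attacker's budget divided by the defender's. Even a much weaker defender keeps a share $1/(2\alpha)$ of the total value, however many types there are.

That result is exact, so it can be improved only by weakening its assumptions. Its equilibrium suggests which assumption to test. The attacker uses at most one of its types in any contest, while a weak defender secretly abandons some contests. An attacker free to use its types in succession could use an idle type to find the abandoned contests at almost no cost. More generally, it could begin with small attempts and escalate only where they fail. This option arises from the heterogeneity of the resources: with one type there is one attempt, and the classic payoff is unchanged.

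In this paper, we keep the winning rule, the budgets and the defender's strategies of [1]. We let the attacker learn whether each attempt succeeded before it makes the next, and we find the best guarantee for the defender that can be stated in terms of $\alpha$ and $T$.

### A. Contributions

- Our main result is a closed-form lower bound $L_T(\alpha)$ on the defender's security value, with a strategy that secures it. The bound is tight for every $\alpha$ and $T$. We give necessary and sufficient conditions for the value to equal $L_T(\alpha)$, and for it to equal the payoff $L(\alpha)$ of [1] (Theorem 3.1).
- We show that a positive guarantee independent of $T$ exists exactly when $\alpha<e$, and we find the rates of decay below, at and above this threshold (Theorem 3.2).
- We determine when the investment equilibrium of [1] survives (Corollary 4.1).
- For arbitrary positive budgets, we express the security value as an infinite linear program. We show that it is also the many-contest limit of a zero-sum game with hard budgets (Proposition 5.1 and Theorem 5.1).

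### B. Related works

The single-resource game is solved in [2]. Kovenock and Roberson [3] study simultaneous attacks on weakest-link networks, where attacks on a single random target already appear. The model of [1] has since been extended to defensive resources that serve several attack types [4], again with simultaneous moves. A recent survey is [5]. Other departures from simultaneous play include pre-allocated resources [6], scouting [7], and the game of siege [8], in which both sides choose a new effort in every battle. Our defender allocates once, and our attacker obtains information only by attacking.

The closest work in technique concerns *online bidding*, where one submits bids until a hidden threshold is reached and pays for all of them. The optimal randomized competitive ratio is $e$ [9], which explains the location of our threshold. Our attacker borrows from that literature the device of a sequence with a uniformly random offset. A delay differential equation also describes optimal bidding with predictions [10]. The problem here differs in that the attacker has a limited number of attempts, has a budget for each type, and minimizes its probability of failure. The delay equation we use is classical, as is the fact that its solutions oscillate when $\alpha<e$ [11]. To our knowledge, the curves $L_T$, the defense that secures them, and the equality conditions are new.

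**Notation:** Bold letters are vectors and $\mathbb 1\{\cdot\}$ is an indicator. We write $f\asymp f'$ if $f/f'$ lies between two positive constants in the limit under discussion.

## II. Problem formulation

We first recall the simultaneous game and then introduce sequential attacks.

### A. Multi-resource General Lotto game

A defender $\mathcal X$ and an attacker $\mathcal Y$ compete over contests $c=1,\dots,C$, whose values $v_c>0$ sum to one. For each type $t=1,\dots,T$ they hold budgets $X_t$ and $Y_t$. These are positive everywhere except in Section IV. Given nonnegative allocations $\mathbf x=(x_{c,t})$ and $\mathbf y=(y_{c,t})$, the defender receives
$$\pi_{\mathcal X}(\mathbf x,\mathbf y)=\sum_c v_c\,\mathbb 1\{x_{c,t}\ge y_{c,t}\text{ for all }t\},\tag{1}$$
and the attacker receives the remainder. The defender chooses from the set $\mathbb F(\mathbf X)$ of distributions with $\mathbb E\sum_c x_{c,t}\le X_t$ for all $t$, and the attacker chooses from $\mathbb F(\mathbf Y)$. Put
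$$\alpha_t=Y_t/X_t,\qquad \alpha=\sum_t\alpha_t,\qquad p_t=\alpha_t/\alpha .$$

**Theorem 2.1** ([1, Theorem 3.1]). *With simultaneous moves, the defender's equilibrium payoff is $L(\alpha)$, where $L(\alpha)=1-\alpha/2$ for $\alpha\le1$ and $L(\alpha)=1/(2\alpha)$ for $\alpha>1$.*

### B. Sequential attacks

**Stage 1:** The defender chooses $F\in\mathbb F(\mathbf X)$, and $\mathbf x$ is drawn from $F$. The attacker knows $F$ but not $\mathbf x$.

**Stage 2:** The attacker makes *attempts* one at a time and may stop at any point. An attempt selects a pair $(c,t)$ that has not been selected before and commits an amount $y_{c,t}$. The attacker is told whether the attempt succeeded, that is, whether $y_{c,t}>x_{c,t}$. Pairs never selected receive $y_{c,t}=0$, and the payoff is (1).

An attacker strategy $G$ is any measurable, possibly randomized rule for choosing the next attempt from the history. It is *admissible against $F$* if the resulting play satisfies $\mathbb E\sum_c y_{c,t}\le Y_t$ for all $t$.

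**Definition 1.** The defender's *security value* is
$$V(\mathbf X,\mathbf Y)=\sup_{F\in\mathbb F(\mathbf X)}\ \inf_{G\text{ admissible against }F}\ \mathbb E\,\pi_{\mathcal X}(\mathbf x,\mathbf y).$$

Without the feedback, this is the max-min value of the simultaneous game, namely $L(\alpha)$.

## III. Results: Security value against sequential attacks

Our results are stated through the piecewise polynomial
$$\varphi(\tau)=\sum_{j=0}^{\lfloor\tau\rfloor}\frac{(j-\tau)^j}{\alpha^j\,j!}\quad(\tau\ge0),\qquad \varphi(\tau)=0\quad(\tau<0),$$
where $0^0=1$. Let $z_\alpha$ be the least $\tau>0$ with $\varphi(\tau+1)=0$, or $\infty$ if there is none.

**Definition 2.** For an integer $k\ge1$, let $z=\min\{k,z_\alpha\}$ and
$$L_k(\alpha)=\alpha\left(\frac{\varphi(z+1)^2}{\varphi(z)}-\varphi(z+2)\right).\tag{2}$$
The *profile of order $k$* consists of $z$, the number $\delta=1-\varphi(z+1)/\varphi(z)$, and the functions
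$$g(\tau)=\varphi(\tau+1)-(1-\delta)\varphi(\tau),\qquad h(\tau)=g(z-\tau).$$

Lemma 6.1 shows that $g$ decreases from $\delta\in(0,1]$ to $0$ on $[0,z]$. Let $R$ be the random variable on $[0,z]$ with $\mathbb P(R>\tau)=g(\tau)$, and let $m=\mathbb E\,h(R)$.

**Theorem 3.1.** *For all positive budgets and all contest values,*
$$L_T(\alpha)\le V(\mathbf X,\mathbf Y)\le L(\alpha).$$
*With the profile of order $T$, the following hold.*

1. *The defender secures $L_T(\alpha)$ by allocating $x_{c,t}=v_cX_t\,h(R_c)/m$, where the $R_c$ are independent copies of $R$.*
2. *$V=L_T(\alpha)$ if and only if $\max_t p_t\le1/\lceil z\rceil$. In particular, equality holds when all the ratios $\alpha_t$ are equal.*
3. *$V=L(\alpha)$ if and only if $\alpha\le1$ or $T=1$.*

The proof is in Section VI. Substitution in (2) gives $L_1=L$. For $\alpha\le1$ it gives $z=\alpha$ and $L_k(\alpha)=1-\alpha/2$ for every $k$. With two types,
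$$L_2(\alpha)=\frac{2\alpha+1}{12\alpha^2(\alpha-1)}\qquad\text{for }\alpha\ge1+1/\sqrt2 .$$
Thus two types with equal ratios already reduce a weak defender's payoff from order $1/\alpha$ to order $1/\alpha^2$. Some rounded values follow.

| $\alpha$ | $L=L_1$ | $L_2$ | $L_3$ | $\lim_T L_T$ |
|---|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.500 | 0.500 |
| 1.5 | 0.333 | 0.263 | 0.263 | 0.263 |
| 2 | 0.250 | 0.104 | 0.081 | 0.081 |
| 3 | 0.167 | 0.032 | 0.007 | 0 |

**Theorem 3.2.** *$L_T(\alpha)$ is nonincreasing in both $T$ and $\alpha$.*

1. *If $\alpha<e$, then $z_\alpha<\infty$, and for every $T\ge z_\alpha$ the bound equals $L_\infty(\alpha):=-\alpha\varphi(z_\alpha+2)>0$. As $\alpha\uparrow e$,*
$$L_\infty(\alpha)\asymp\exp\left(-\frac{\pi}{\sqrt{2-2\ln\alpha}}\right).$$
2. *At $\alpha=e$, we have $\dfrac{e^{-T-1}}{T+1}\le L_T(e)\le\dfrac{e^{-T}}{T}$.*
3. *For fixed $\alpha>e$, we have $L_T(\alpha)\asymp e^{-\lambda_+T}$ as $T\to\infty$, where $\lambda_+>1$ is the larger real root of $e^\lambda=\alpha\lambda$.*

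The proof is in Appendix A. As an example, take $X_t=1$ and $Y_t=e/T$ for all $t$. The defender keeps $1/(2e)\approx0.18$ in the simultaneous game, but at most $e^{-T}/T$ against sequential attacks.

As in [1], the defender drives all types in a contest by one random variable. For $\alpha>1$ and $T\ge2$, however, its positive allocations are no longer uniformly distributed. It abandons a contest with probability $1-\delta$, which is zero once $T\ge z_\alpha$.

## IV. Strategic investment under sequential attacks

In the investment game of [1], the players simultaneously buy nonnegative budgets at unit prices $\kappa_t>0$ for $\mathcal X$ and $\sigma_t>0$ for $\mathcal Y$. Each then receives its Lotto payoff minus its spending. With $r=\sum_t\kappa_t/\sigma_t$, the profile
$$X_t^*=\frac1{2\sigma_t\max\{1,r\}^2},\qquad Y_t^*=\frac{\kappa_t}{\sigma_t}X_t^*\tag{3}$$
is an equilibrium of that game [1, Theorem 4.1]. We replace the Lotto payoffs by $V$ and $1-V$.

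**Corollary 4.1.** *For $T\ge2$, the profile (3) remains an equilibrium if and only if $r\le1$.*

*Proof.* At (3) we have $\alpha=r$. If $r>1$, the defender spends $1/(2r)=L(r)$. This exceeds $V$ by Theorem 3.1, so buying nothing is better.

Let $r\le1$. The payoffs at (3) are unchanged. The attacker can ignore its feedback, so no deviation pays the defender more than it does in the simultaneous game.

For the attacker's deviations, use the profile of order $T$ with parameter $1$ in place of $\alpha$. It has $m=1/2$ and $L_T(1)=1/2$. Lemmas 6.4 and 6.5 below give, for all $\mathbf Y\ge0$,
$$V(\mathbf X^*,\mathbf Y)\ge1-\sum_t\frac{Y_t}{2X_t^*}=1-\sum_t\sigma_tY_t .$$
So the attacker's net payoff is at most zero, which is what it obtains at $\mathbf Y^*$. ∎

## V. Arbitrary budget ratios and hard budgets

When one ratio dominates, Theorem 3.1 does not give the value. We have no closed form in that case, but we can characterize the value by an optimization that involves only the attacker.

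**Definition 3.** A *schedule* is a random list $(t_1,s_1),\dots,(t_n,s_n)$ of random length $n\ge0$, with distinct types $t_i$ and with $s_i\in(0,1]$. Put $s_0=1$. The schedule is *feasible* if
$$\mathbb E\sum_{i=1}^n s_{i-1}\mathbb 1\{t_i=t,\ s_i\le s\}\le\alpha_t s\qquad\text{for all }t\text{ and all }s\in[0,1].\tag{4}$$

The entry $(t_i,s_i)$ stands for an attempt of type $t_i$ that is just large enough to fail with probability at most $s_i$.

**Proposition 5.1.** *For all positive budgets, $V$ is the infimum of $\mathbb E\,s_n$ over feasible schedules. In particular, it depends only on $(\alpha_1,\dots,\alpha_T)$.*

Now consider the *hard-budget game* with $C$ contests of value $1/C$. The defender must satisfy $\sum_cx_{c,t}\le X_t$ in every realization, and the attacker must satisfy $\sum_cy_{c,t}\le Y_t$ along every history. The attacker makes attempts as in Stage 2 but is not told $F$. This is an ordinary zero-sum game, in which neither strategy set depends on the opponent's choice.

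**Theorem 5.1.** *Fix $T$ and positive budgets. As $C\to\infty$, the max-min and min-max values of the hard-budget game both converge to $V(\mathbf X,\mathbf Y)$.*

Both proofs are in Appendix B.

## VI. Analysis and derivations

This section proves Theorem 3.1 in the following steps.

- Lemma 6.1 records the properties of the profile.
- Lemmas 6.2 and 6.3 obtain upper bounds from schedules.
- Lemmas 6.4 and 6.5 obtain the lower bound from an inequality that holds for every sequence of attempts.
- Lemmas 6.6 and 6.7 show that the bounds are strict outside the stated cases.

### A. Properties of the profile

**Lemma 6.1.** *In the profile of order $k$, we have $0<\delta\le1$, and $\delta<1$ implies $z=k$. The function $g$ equals $1$ on $[-1,0)$. On $[0,z]$ it is Lipschitz and decreases strictly from $\delta$ to $0$. For all but finitely many $\tau\in(0,z)$,*
$$\alpha g'(\tau)=-g(\tau-1),\qquad \alpha h'(\tau)=h(\tau+1).\tag{5}$$
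*Moreover,*
$$L_k(\alpha)=\int_{z-1}^zg(\tau)\,d\tau,\qquad \alpha m=\int_0^zg(\tau-1)h(\tau)\,d\tau.\tag{6}$$

*Proof.* The function $\varphi$ is continuous on $[0,\infty)$. Termwise differentiation gives $\alpha\varphi'(\tau)=-\varphi(\tau-1)$ for $\tau>0$, $\tau\ne1$. Hence every function $g_d(\tau)=\varphi(\tau+1)-d\varphi(\tau)$ equals $1$ on $[-1,0)$, is continuous on $[0,\infty)$, and solves the same delay equation there.

If $z_\alpha\le k$, then $\delta=1$, and $g=g_0$ is positive on $[0,z)$ and vanishes at $z$.

Otherwise, let $d>0$ be the minimum of $\varphi(\tau+1)/\varphi(\tau)$ over $[0,k]$, and let $w$ be the first minimizer. Then $g_d\ge0$ on $[0,k]$, $g_d>0$ on $[-1,w)$, and $g_d(w)=0$. The delay equation makes $g_d$ negative just after $w$, so $w=k$. Hence $d=1-\delta$, $g=g_d$, and $\delta=g(0)>0$.

In both cases (5) holds and gives strict monotonicity. Integrating the delay equation over $[z,z+1]$ gives $\int_{z-1}^zg=-\alpha g(z+1)$, which is (2). Finally, $R$ has density $g(\tau-1)/\alpha$ on $(0,z)$, and its remaining mass is at $0$, where $h$ vanishes. This gives the formula for $m$. ∎

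### B. Upper bounds

**Lemma 6.2.** *Every feasible schedule satisfies $V\le\mathbb E\,s_n$.*

*Proof.* Fix $F$ and $\varepsilon>0$. Let $S_{c,t}(u)=\mathbb P(x_{c,t}>u)$ and
$$q_{c,t}(s)=\int_0^\infty\mathbb 1\{S_{c,t}(u)>s\}\,du .$$
By right-continuity, $S_{c,t}(q_{c,t}(s))\le s$.

In each contest $c$, the attacker draws a schedule independently of $\mathbf x$. It attempts type $t_i$ with the amount $q_{c,t_i}(s_i)+\varepsilon$, for $i=1,\dots,n$, and stops at the first success. Given the schedule, the event that the $i$th amount is insufficient has probability at most $s_i$. So attempt $i$ is made with probability at most $s_{i-1}$, and the defender keeps the contest with probability at most $s_n$.

By (4), the expected use of type $t$ in contest $c$ is at most
$$\varepsilon+\int_0^\infty\mathbb E\sum_is_{i-1}\mathbb 1\{t_i=t,\ s_i<S_{c,t}(u)\}\,du\le\varepsilon+\alpha_t\,\mathbb E\,x_{c,t}.$$
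The total over all contests is at most $Y_t+C\varepsilon$. The attacker follows this strategy with probability $\min_tY_t/(Y_t+C\varepsilon)$ and otherwise does nothing, which is admissible. Now let $\varepsilon\to0$. ∎

**Lemma 6.3.** *If the profile of order $k$ satisfies $\max_tp_t\le1/\lceil z\rceil$, then $V\le L_k(\alpha)$.*

*Proof.* Let $N=\lceil z\rceil$, and let $U,U'$ be independent and uniform on $(0,1)$. Put $\tau_i=U+i-1$ and $s_i=g(\tau_i)$, so that $s_0=1$. Let $n$ be the last index $i\ge0$ with $\tau_i<z$. Then $n\le N$.

We choose the types by systematic sampling [12]. Divide the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $p_t$, and let $t_i$ label the arc that contains $U'+i/N$. Each $t_i$ has distribution $(p_t)$. The types are distinct because no arc is longer than $1/N$.

By (5), the left side of (4) equals
$$p_t\int_0^zg(\tau-1)\mathbb 1\{g(\tau)\le s\}\,d\tau=\alpha_t\min\{s,\delta\},$$
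so the schedule is feasible. The last level $\tau_n$ is uniform on $[z-1,z)$, so $\mathbb E\,s_n=L_k(\alpha)$ by (6). Apply Lemma 6.2. ∎

### C. Lower bounds

**Definition 4.** Let $\boldsymbol\xi$ be a random vector in $\mathbb R^T_{\ge0}$ with means $m_t\in(0,\infty)$. The *defense generated by $\boldsymbol\xi$* allocates $x_{c,t}=v_cX_t\,\xi^{(c)}_t/m_t$, where the $\boldsymbol\xi^{(c)}$ are independent copies of $\boldsymbol\xi$.

For a deterministic list $(t_1,b_1),\dots,(t_n,b_n)$ of distinct types and nonnegative amounts, let $f_i=\mathbb P(\xi_{t_j}\ge b_j\text{ for all }j\le i)$, with $f_0=1$. The *score* of the list is $f_n+\sum_{i=1}^nf_{i-1}b_i$.

**Lemma 6.4.** *If every list has score at least $A$, then the defense generated by $\boldsymbol\xi$ secures $A-\sum_t\alpha_tm_t$ against every admissible attacker. This also holds if some $Y_t$ are zero.*

*Proof.* Fix a contest $c$. Condition on the attacker's private randomness and on the defender's allocations to all other contests. These are independent of $\boldsymbol\xi^{(c)}$.

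Run the attacker's strategy, answering "failure" to every attempt in $c$. This produces a deterministic list of attempts in $c$, whose amounts we normalize as $b_i=m_{t_i}y_{c,t_i}/(v_cX_{t_i})$. The true play follows this list up to and including its first success, and any later attempts only add to the spending. Averaging over the conditioning gives
$$\mathbb P(\mathcal X\text{ keeps }c)+\sum_t\frac{m_t}{v_cX_t}\,\mathbb E\,y_{c,t}\ge A .$$
Multiply by $v_c$, sum over $c$, and use admissibility. ∎

For the rest of this section we use the profile of order $T$. A *chain* is a sequence $0\le\tau_1\le\dots\le\tau_n\le z$ with $0\le n\le T$. We put $\tau_0=-1$, so that $g(\tau_0)=1$.

Suppose that $\xi_t=h_t(R)$, where each $h_t$ increases continuously and strictly from $0$ to $\delta$ on $[0,z]$. Any list can then be simplified without raising its score. Since $R<z$ almost surely, we may cap each $b_i$ at $\delta$ and write $b_i=h_{t_i}(\tau_i)$. Attempt $i$ succeeds exactly when $R<\tau_i$. We may delete it if $\tau_i$ is zero or does not exceed some earlier level, because then it cannot be the first success. Thus every score is at least
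$$g(\tau_n)+\sum_{i=1}^ng(\tau_{i-1})\,h_{t_i}(\tau_i)\tag{7}$$
for some chain and some distinct types. Write $J(\boldsymbol\tau)$ for (7) when all $h_t$ equal $h$.

**Lemma 6.5.** *Every chain satisfies $J(\boldsymbol\tau)\ge A:=\alpha m+L_T(\alpha)$, and $A$ is attained. Hence all scores are at least $A$ when $\xi_t=h(R)$ for every $t$.*

*If $z>1$, $n\ge1$ and $J(\boldsymbol\tau)=A$, then $\tau_1\le1$, $\tau_n\ge z-1$, and each pair $(a,b)=(\tau_{i-1},\tau_i)$ with $i\ge2$ satisfies*
$$g(a)<1\ \Rightarrow\ b=\min\{a+1,z\},\qquad b<z\ \Rightarrow\ a=\max\{b-1,0\}.\tag{8}$$

*Proof.* On $[0,z]$ define the potential
$$\Phi(b)=\int_0^bg(w-1)h'(w)\,dw=-\int_0^bg'(w)h(w+1)\,dw .$$
The two integrals agree by (5). For $a,b\in[0,z]$, put
$$D_0(b)=h(b)-\Phi(b),\qquad D(a,b)=g(a)h(b)-\Phi(b)+\Phi(a),\qquad D_1(a)=g(a)+\Phi(a).$$
For $n\ge1$ the potential telescopes, so
$$J(\boldsymbol\tau)=D_0(\tau_1)+\sum_{i=2}^nD(\tau_{i-1},\tau_i)+D_1(\tau_n).\tag{9}$$
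These functions are Lipschitz, and almost everywhere
$$\begin{aligned}D_0'(b)&=h'(b)\,[1-g(b-1)], & \partial_bD&=h'(b)\,[g(a)-g(b-1)],\\ D_1'(a)&=g'(a)\,[1-h(a+1)], & \partial_aD&=-g'(a)\,[h(a+1)-h(b)].\end{aligned}\tag{10}$$
Recall that $g'<0<h'$ on $(0,z)$, and that $h=1$ on $(z,z+1]$. It follows that $D_0(b)\ge0$, with equality exactly when $b\le1$. Likewise $D_1(a)\ge\Phi(z)$, with equality exactly when $a\ge z-1$.

Let $K=(1-\delta)g(z-1)\ge0$. We claim that $D\ge-K$, with equality whenever $b=a+1$. By (10), the function $D(a,\cdot)$ is minimized at $\min\{a+1,z\}$, and $D(\cdot,z)$ is nondecreasing for $a\ge\max\{z-1,0\}$.

**Case 1:** $z\ge1$. By (10), $D(a,a+1)$ is constant on $[0,z-1]$. Its value at $a=z-1$ is
$$\delta g(z-1)+\int_{z-1}^zg'(w)\,dw=-K .$$
The claim follows.

**Case 2:** $z<1$. Here $\delta=1$, $K=0$ and $\Phi(z)=1$. So $D(a,b)\ge D(a,z)\ge D(0,z)=0$, and the claim again follows.

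By (9), every nonempty chain has $J\ge A':=\Phi(z)-(T-1)K$. The same holds for the empty chain, since it has $J=1$ and $\Phi(z)\le\delta\le1$.

For $u\in(0,1)$, consider the chain of all points $u,u+1,\dots$ that lie below $z$. If it is nonempty, every term of (9) is at its minimum. Moreover, either $K=0$, or $z=T$ and $n=T$. Hence $J=A'$. If it is empty, then $z<1$ and $J=1=A'$. Integrating over $u$ and using (6), we obtain
$$A'=\int_0^zg(\tau-1)h(\tau)\,d\tau+\int_{z-1}^zg(\tau)\,d\tau=A .$$

Finally, $J=A$ forces every term of (9) to be at its minimum. This gives $\tau_1\le1$ and $\tau_n\ge z-1$. If $g(a)<1$, then $\partial_bD$ is strictly negative for $b<a+1$ and strictly positive for $b>a+1$. If $b<z$, then $\partial_aD$ is strictly negative for $a<b-1$ and strictly positive for $a>b-1$. This proves (8). ∎

### D. Proof of Theorem 3.1

Two strict inequalities remain. The first rests on the fact that a dominant type can be used only once in each contest.

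**Lemma 6.6.** *If $\max_tp_t>1/\lceil z\rceil$, then $V>L_T(\alpha)$.*

*Proof.* Let $N=\lceil z\rceil$ and assume $p_1>1/N$. Then $N\ge2$ and $z>1$. Choose a smooth, nonnegative, $1$-periodic function $\psi\not\equiv0$ whose support in $[0,1]$ lies inside $(0,z-N+1)$. The function $\rho(\tau)=\psi(\tau)/g(\tau-1)$ is Lipschitz on $[0,z]$ and vanishes at both endpoints. Set
$$h_t=h+\varepsilon w_t\rho,\qquad w_1=-(N-1),\qquad w_t=1\quad(t\ne1).$$
Since $h'\ge g(z-1)/\alpha>0$, each $h_t$ increases strictly from $0$ to $\delta$ when $\varepsilon>0$ is small. The means $m_t=\mathbb E\,h_t(R)$ satisfy
$$\sum_t\alpha_tm_t=\alpha m-\varepsilon(Np_1-1)\int_0^z\psi .\tag{11}$$
Expression (7) becomes $J+\varepsilon Q$, where $Q=\sum_iw_{t_i}g(\tau_{i-1})\rho(\tau_i)$.

We claim that $Q\ge0$ whenever $J=A$. If $\psi$ vanishes at every level of the chain, then $Q=0$. Otherwise some level is congruent modulo $1$ to a number $u\in(0,z-N+1)$. Starting from that level, apply (8) in both directions, together with $\tau_1\le1$ and $\tau_n\ge z-1$. The chain must consist of $u,u+1,\dots,u+N-1$, possibly preceded by copies of $0$ and followed by copies of $z$. By (8), a copy of $0$ can precede $u$ only if $g(0)=1$.

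Hence $g(\tau_{i-1})=g(\tau_i-1)$ at each of the $N$ interior levels. So $Q$ equals $\psi(u)$ times the sum of $w_t$ over $N$ distinct types. That sum is $0$ or $N$, which proves the claim.

The chains labelled by distinct types form a finite union of compact sets, on which $J$ and $Q$ are continuous. As $\varepsilon\to0$, every limit point of minimizers of $J+\varepsilon Q$ minimizes $J$. Therefore $\min(J+\varepsilon Q)\ge A-o(\varepsilon)$. Lemma 6.4 and (11) now give
$$V\ge L_T(\alpha)+\varepsilon(Np_1-1)\int_0^z\psi-o(\varepsilon),$$
which exceeds $L_T(\alpha)$ for small $\varepsilon$. ∎

**Lemma 6.7.** *If $\alpha>1$ and $T\ge2$, then $V<L(\alpha)$.*

*Proof.* Let $\bar s=(1+1/\alpha)/2$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\le p_t(\alpha-1)/2$ for all $t$, and put $\beta=1-\varepsilon(1-\bar s)<1$.

Draw a type $t$ from $(p_t)$ and an independent $U$ uniform on $(0,1)$. The schedule ends with the entry $(t,\beta U/\alpha)$. Independently, with probability $\varepsilon$, this entry is preceded by $(t',\bar s)$ for some $t'\ne t$.

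The final entry contributes $\min\{\alpha_ts,\,p_t\beta\}$ to the left side of (4). The preliminary entry contributes at most $\varepsilon\mathbb 1\{s\ge\bar s\}$. Since $p_t+\varepsilon\le\alpha_t\bar s$, the schedule is feasible. Lemma 6.2 gives $V\le\beta/(2\alpha)<L(\alpha)$. ∎

*Proof of Theorem 3.1.* Lemmas 6.4 and 6.5, with $\xi_t=h(R)$, give the lower bound and part 1. The hypothesis of Lemma 6.3 always holds for $k=1$, so $V\le L_1(\alpha)=L(\alpha)$.

Part 2 follows from Lemma 6.3 with $k=T$ and from Lemma 6.6. Equal ratios satisfy its condition because $\lceil z\rceil\le T$.

If $\alpha\le1$ or $T=1$, then $L_T(\alpha)=L(\alpha)$, so the two bounds coincide. Lemma 6.7 covers all other cases and completes part 3. ∎

## VII. Conclusion

With two or more resource types, the weakest-link formula of [1] extends to sequential attacks exactly when $\alpha\le1$. Beyond that point, the best guarantee in terms of $\alpha$ and $T$ is $L_T(\alpha)$, and a positive guarantee independent of $T$ exists only for $\alpha<e$. A closed form for budgets that violate the condition in part 2 of Theorem 3.1 remains open.

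## Appendix

### A. Proof of Theorem 3.2

For equal ratios, $L_T(\alpha)$ is the security value, which cannot increase with the attacker's budgets. With $T+1$ equal ratios, Lemma 6.3 applies with $k=T$ and gives $L_{T+1}(\alpha)\le L_T(\alpha)$. This proves the monotonicity.

Let $\lambda$ be any complex root of $e^\lambda=\alpha\lambda$. For $\tau\ge0$,
$$e^{\lambda\tau}g(\tau)-\lambda\int_{\tau-1}^{\tau}e^{\lambda w}g(w)\,dw=\delta-1+e^{-\lambda}.\tag{12}$$
Indeed, the two sides agree at $\tau=0$, and the derivative of the left side is $e^{\lambda\tau}g(\tau-1)(\lambda e^{-\lambda}-1/\alpha)=0$. The same argument proves (12) for the function $\varphi(\tau+1)$ in place of $g$, with $\delta=1$.

**Case 1:** $\alpha\ge e$. There are real roots $0<\lambda_-\le1\le\lambda_+$. For either root, the left side of (12) is negative at $\tau=z$. Hence $\delta<1$ and $z=T$. Subtracting the identities for the two roots gives
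$$\int_{T-1}^T\left(\lambda_+e^{\lambda_+w}-\lambda_-e^{\lambda_-w}\right)g(w)\,dw=e^{-\lambda_-}-e^{-\lambda_+}.$$
For $\alpha>e$, this and (6) prove part 3.

On $\alpha\ge e$ we have $z=T$ and $\varphi(T)>0$, so $g$ depends continuously on $\alpha$. Divide the last identity by $\lambda_+-\lambda_-$ and let $\alpha\downarrow e$. The result is
$$\int_{T-1}^T(1+w)e^wg(w)\,dw=e^{-1},$$
which together with (6) proves part 2.

**Case 2:** $\alpha<e$. As $\theta$ runs over $(0,\pi)$, the quantity $e^{\theta\cot\theta}(\sin\theta)/\theta$ decreases from $e$ to $0$. Choose $\theta$ so that it equals $\alpha$, and put $\nu=\theta\cot\theta$. Then $\lambda=\nu+i\theta=(\theta/\sin\theta)e^{i\theta}$ is a root. Write $\bar g(\tau)=\varphi(\tau+1)$. Multiplying (12) by $e^\lambda$ gives
$$e^{\lambda(\tau+1)}\bar g(\tau)+\frac{\theta}{\sin\theta}\int_{\tau-1}^\tau e^{\nu(w+1)}e^{i(\theta(w+2)-\pi)}\,\bar g(w)\,dw=1.\tag{13}$$

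At $\tau=\pi/\theta-1$, the first term is real and the angle $\theta(w+2)-\pi$ ranges over $(0,\theta)$. Taking imaginary parts shows that $\bar g$ cannot be positive throughout $(\tau-1,\tau)$. So $z_\alpha<\pi/\theta-1$. For $T\ge z_\alpha$ we have $g=\bar g$, and (2) and (6) give $L_T(\alpha)=L_\infty(\alpha)>0$.

Now put $\tau=z_\alpha$ in (13). The first term vanishes, and the angle ranges over an interval of length $\theta$ inside $(-\pi,\pi)$. The imaginary part is zero, so this interval contains $0$. Throughout the integral, therefore,
$$|\theta(w+2)-\pi|\le\theta,\qquad \pi/\theta-2\le w+1\le\pi/\theta .$$
As $\alpha\uparrow e$, we have $\theta\to0$ and $\nu\to1$. The real part of (13) then gives
$$L_\infty(\alpha)\asymp e^{-\nu\pi/\theta}=e^{-\pi\cot\theta}.$$
Finally, $\ln\alpha=1-\theta^2/2+O(\theta^4)$, so $\cot\theta=(2-2\ln\alpha)^{-1/2}+o(1)$. This proves part 1. ∎

### B. Proofs for Section V

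*Proof of Proposition 5.1.* Lemma 6.2 gives one inequality. For the other, fix $\gamma\in(0,1)$, an integer $M\ge1$, and $\eta>0$. Restrict schedules to the levels $s_i=\gamma^{j_i}$ with $1\le j_i\le M$, and put $j_0=0$. Condition (4) then needs to be imposed only at $s=\gamma,\dots,\gamma^M$. Minimizing $\mathbb E\,s_n$ is a finite linear program, which is feasible because of the empty list. Let $P\ge0$ be its value.

By strong duality, there are multipliers $\mu_{t,l}\ge0$ such that $P=A_0-B$, where
$$A_0=\min\Big[\gamma^{j_n}+\sum_i\gamma^{j_{i-1}}H_{t_i}(j_i)\Big],\qquad H_t(j)=\sum_{l\le j}\mu_{t,l},\qquad B=\sum_{t,l}\alpha_t\mu_{t,l}\gamma^l .$$
The minimum is over deterministic lists. The empty list shows that $A_0\le1$, so $B\le1$.

Let $I\in\{1,\dots,M\}$ satisfy $\mathbb P(I\ge l)=\gamma^{l-1}$ for $l\le M$, and put $\xi_t=\eta+H_t(I)$. Then $\sum_t\alpha_tm_t=\eta\alpha+B/\gamma$.

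An attempt $(t,b)$ succeeds exactly on an event $\{I\le j\}$ with $0\le j\le M$, and it satisfies $b\ge H_t(j)$. After deleting attempts that cannot be the first success, we have $0<j_1<\dots<j_n$. Then $f_i=\gamma^{j_i}$, except that $f_n=0$ if $j_n=M$. So every score is at least $A_0-\gamma^M$, and Lemma 6.4 gives
$$V\ge A_0-\gamma^M-\eta\alpha-B/\gamma\ge P-\gamma^M-\eta\alpha-(1/\gamma-1).$$
Taking $\gamma$ close to $1$, then $M$ large and $\eta$ small, makes the error arbitrarily small. ∎

The proof shows that $V$ is approached from above by schedules taking finitely many values. It is approached from below by the guarantees of Lemma 6.4 for bounded vectors $\boldsymbol\xi$.

*Proof of Theorem 5.1.* Fix a small $\eta>0$.

*The defender.* Choose a bounded $\boldsymbol\xi$ whose scores are at least $A$, with $A-\sum_t\alpha_tm_t\ge V-\eta$. Use the defense it generates for the budgets $(1-\eta)\mathbf X$. Every hard-budget attacker is admissible against it, so Lemma 6.4 gives a payoff of at least $A-\sum_t\alpha_tm_t/(1-\eta)$.

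By the law of large numbers, the allocation satisfies the hard budgets with probability tending to one. Replacing it by zero otherwise costs $o(1)$. Since $A\le1$, we have $\sum_t\alpha_tm_t\le1+\eta$. The max-min value is therefore at least $V-O(\eta)-o(1)$.

*The attacker.* Choose a feasible schedule taking finitely many values, with $\mathbb E\,s_n\le V+\eta$. Let $s_*\in(0,1]$ be a lower bound on its levels. Measure type $t$ in units of $X_t/C$, so that the attacker's budget is $C\alpha_t$.

Fix any allocation $\mathbf x$ that meets the hard budgets. Let $S_t(u)$ be the fraction of contests in which the defender has at least $u$ units of type $t$. Then $\int_0^\infty S_t\le1$ and $S_t(u)\le1/u$.

Take a finite grid $\{\eta,2\eta,\dots\}$ whose largest point is at least $1/s_*$. For each type $t$ and grid point $u$, the attacker attempts $u$ units of type $t$ in $\ell$ randomly chosen contests, with all these samples disjoint. Let $\hat S_t(u)$ be the observed frequency of failure. It is unbiased and has variance at most $1/(4\ell)$. So we can choose $\ell$, independently of $C$ and $\mathbf x$, such that all the estimates are within $\eta s_*$ of their means with probability at least $1-\eta$.

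For each level $s$, let $b_t(s)$ be the least grid point with $\hat S_t\le(1+\eta)s$, or the largest grid point if there is none. When the estimates are accurate, every grid point with $S_t\le s$ qualifies, including the largest. Hence
$$S_t(b_t(s))\le(1+2\eta)s,\qquad b_t(s)\le\eta+\int_0^\infty\mathbb 1\{S_t(u)>s\}\,du .$$

In each unsampled contest, the attacker draws an independent schedule and attempts the amounts $b_{t_i}(s_i)$ until one succeeds. Apply the computation of Lemma 6.2 to a uniformly random contest. Given accurate estimates, the expected use of type $t$ is at most $C(1+2\eta)(\alpha_t+\eta)$. The expected number of unsampled contests that the defender keeps is at most $C(1+2\eta)\,\mathbb E\,s_n$.

To meet the hard budgets, the attacker skips each contest independently with a probability $\eta'=O(\eta)$, chosen so that
$$(1-\eta')(1+2\eta)(\alpha_t+\eta)<\alpha_t\qquad\text{for all }t .$$
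It also halts before any attempt that would exceed a budget. The sampling phase uses a number of contests and units that is bounded independently of $C$. Given $\mathbf x$ and the samples, the expenditures in the other contests are independent and uniformly bounded. By Chebyshev's inequality, the attacker halts with probability $O(1/C)$ when the estimates are accurate, uniformly in $\mathbf x$.

This strategy does not depend on $\mathbf x$ except through the feedback, and it holds every allocation to at most $V+O(\eta)+o(1)$. The max-min value never exceeds the min-max value, so letting $C\to\infty$ and then $\eta\to0$ proves the theorem. ∎
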